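\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=red,urlcolor=blue,citecolor=blue]{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\ol}{\overline}
\newcommand{\tc}{t^{\circ}_{\eps}}
\newcommand{\Log}{\log(\tfrac{1}{\eps})}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of the first stages of hierarchical learning]{A short proof of the first stages of hierarchical learning in two-layer neural networks}
\author{Claude}
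\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider an infinitely wide two-layer neural network trained by gradient flow on a single-index target, the second layer moving $1/\eps$ times faster than the first. Gerbelot and Mourrat proved that, up to times of order $\sqrt{\eps}\log(1/\eps)$, the weights stay close to an explicit trajectory along which the constant and linear components of the target are learned. We give a short, self-contained proof of their theorem. The time integral of the linear residual serves as a hyperbolic angle, and the comparison of the two flows reduces to one scalar equation with a decreasing right-hand side. A single estimate then covers the growth, the saturation and the subsequent plateau. It gives a smaller error, and it holds up to times of order $\eps^{1/4}$.
\end{abstract}

\maketitle

\section{Introduction}
Neural networks trained by gradient methods often fit the simple features of a target first, and their loss decreases through a succession of plateaus and sudden drops. Berthier, Montanari and Zhou \cite{BMZ} proposed a precise form of this picture for a wide two-layer network learning a single-index model. When the second layer is trained $1/\eps$ times faster than the first, their matched asymptotic expansions predict that the Hermite components of the link function are learned one after the other: the constant one at times of order $\eps$, the linear one at times of order $\sqrt{\eps}\log(1/\eps)$, and the quadratic one at times of order $\eps^{1/4}$.

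Gerbelot and Mourrat \cite{GM} made the first two stages rigorous. Their main theorem \cite[Theorem 3.3]{GM} confines the weights to thin tubes around the solution of an idealized system. Its proof, the only one we know of, applies Gronwall's inequality to the distance between the two flows, separately before and after the linear component saturates. The resulting bound deteriorates exponentially after saturation, so a second argument, with new stopping times and a differential inequality for the residual, is needed to go further.

In this paper we prove the theorem in one pass. We first express the weights in terms of the residual of the \emph{true} flow, which only requires solving two decoupled linear equations. What is left to compare is one scalar function, and its equation is contracting. The argument does not divide time into phases, and it needs no estimate on the decay of the residual. It also gives more: the loss $\eps^{-cD}$ in \cite{GM} becomes a logarithm, and the approximation extends to a small multiple of the next timescale $\eps^{1/4}$. We do not revisit the separate study in \cite{GM} of a truncated system for the quadratic component.

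\section{Setting}
We work with the model of \cite{BMZ,GM}. The target is $x\mapsto\varphi(\langle u_*,x\rangle)$, where $x$ is a standard Gaussian vector in $\mathbb{R}^d$, and the network is $x\mapsto\frac1m\sum_{i=1}^m a_i\sigma(\langle u_i,x\rangle)$, where $u_*$ and the $u_i$ are unit vectors. Let $(\sigma_k)$ and $(\varphi_k)$ be the Hermite coefficients of $\sigma$ and $\varphi$. In the limit of large $m$ and $d$, the neurons are labelled by a probability space $(\Omega,\rho)$, for instance $[0,1]$ with the Lebesgue measure. Neuron $\omega$ has an outer weight $a(t,\omega)$ and an overlap $s(t,\omega)$ with $u_*$, and the population gradient flow for the square loss becomes
\begin{equation}\label{eq:flow}
\eps\,\partial_t a=\sum_{k=0}^{\infty}\sigma_k r_k s^k,\qquad
\partial_t s=a(1-s^2)\sum_{k=1}^{\infty}k\sigma_k r_k s^{k-1},
\end{equation}
with residuals
\begin{equation}
r_k(t)=\varphi_k-\sigma_k\int_\Omega a(t,\omega)s(t,\omega)^k\,d\rho(\omega).
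\end{equation}
As in \cite{GM}, the system \eqref{eq:flow} is our starting point, and its derivation will not be used.

\medskip
\paragraph{\textbf{Notations}}
We write $\norm{\cdot}$ for the norm of $L^\infty(\Omega)$, $\ol f=\int f\,d\rho$ for the mean of $f$, and $f_\perp=f-\ol f$ for its centered part. The letter $C$ stands for a finite constant that may vary between occurrences and depends only on the data listed after Assumption 1. The notation $O(y)$ stands for a number, or a function of $\omega$, whose norm is at most $Cy$. Throughout, $\eps\in(0,1)$.

\begin{rmk}\label{rmk:exist}
When the coefficients $\sigma_k,\varphi_k$ are bounded, the vector field in \eqref{eq:flow} is bounded and Lipschitz on each subset $\{\norm a\le R,\ \norm s\le q\}$ of $L^\infty\times L^\infty$ with $q<1$. There is thus a unique maximal solution, and it can be continued as long as $\norm a$ stays bounded and $\norm s\le\frac12$.
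\end{rmk}

\section{Main results}
We work under the following hypotheses.

\medskip
\paragraph{\textbf{Assumption 1}}
\begin{itemize}
\item $s(0,\cdot)=0$, and $a_{init}=a(0,\cdot)$ satisfies $\norm{a_{init}}\le M$.
\item The sequences $(\sigma_k)$ and $(\varphi_k)$ are bounded, and $\sigma_0,\sigma_1,\varphi_1>0$.
\item The function $w=a_{init,\perp}$ satisfies $\ol{w^2}>0$.
\end{itemize}
The \emph{data} are $M$, $\ol{w^2}$ and the two sequences. The first two conditions are weaker than Assumption 1 of \cite{GM}. The third holds in the setting of that paper, where the law of $a_{init}$ has a density, and the easy case $w=0$ is covered anyway by Remark \ref{rmk:degenerate}. We set
\begin{equation}
\sigma_1'=\sigma_1\ol{w^2},\qquad \lambda=\sigma_1\varphi_1,\qquad \kappa=\sigma_1\sigma_1',\qquad \tc=\frac{1}{4\lambda}\sqrt\eps\Log .
\end{equation}

\subsection{Learning times}
The first two statements describe when $\varphi_0$ and $\varphi_1$ are learned. They correspond to Propositions 3.1 and 3.2 of \cite{GM}.

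\begin{prop}[Constant component]\label{prop:0}
There is a constant $C_0$ such that, for every $\eta\in(0,1)$ and all small $\eps$,
\begin{equation}
\Big|\ol a(t_\eta)-\frac{\varphi_0}{\sigma_0}\Big|\le\eps^\eta+C_0\eps\Log,
\quad\text{where}\quad
t_\eta=\frac{\eps}{\sigma_0^2}\Big(\eta\Log+\log\Big|\ol a(0)-\frac{\varphi_0}{\sigma_0}\Big|\Big)_+ .
\end{equation}
\end{prop}

\begin{prop}[Linear component]\label{prop:1}
For every $\alpha\in(0,1)$, as $\eps\to0$,
\begin{equation}\label{eq:hit}
\inf\Big\{t\ge0:\ol{as}(t)=(1-\alpha)\frac{\varphi_1}{\sigma_1}\Big\}
=\tc+\frac{\sqrt\eps}{2\lambda}\Big(\log\frac{4\varphi_1(1-\alpha)}{\sigma_1'\alpha}+o(1)\Big).
\end{equation}
Moreover, there are constants $c_1,C_1>0$ such that, for all small $\eps$,
\begin{equation}\label{eq:plateau}
|\varphi_1-\sigma_1\ol{as}(t)|\le C\eps^{1/4}\qquad\text{for } C_1\sqrt\eps\Log\le t\le c_1\eps^{1/4}.
\end{equation}
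\end{prop}

\subsection{The approximation theorem}
Both propositions follow from a comparison with the idealized system of \cite{GM}. The mean $\ol a$ is compared with the scalar function
\begin{equation}
\ol b(t)=\frac{\varphi_0}{\sigma_0}+\Big(\ol a(0)-\frac{\varphi_0}{\sigma_0}\Big)e^{-\sigma_0^2t/\eps}.
\end{equation}
The centered parts $a_\perp,s_\perp$ are compared with $b=\beta w$ and $g=\gamma w$, where
\begin{equation}\label{eq:bg}
\partial_t\beta=\frac{\sigma_1}{\eps}\gamma(\varphi_1-\sigma_1'\beta\gamma),\qquad
\partial_t\gamma=\sigma_1\beta(\varphi_1-\sigma_1'\beta\gamma),\qquad \beta(0)=1,\quad\gamma(0)=0 .
\end{equation}
(We keep the symbol $\ol b$ from \cite{GM}, although it is not the mean of $b$.) Let
\begin{equation}
Z(t)=\norm{(a_\perp-b)(t,\cdot)}+\eps^{-1/2}\norm{(s_\perp-g)(t,\cdot)},\qquad B(t)=\int_0^t\beta(u)\,du .
\end{equation}

\begin{thm}\label{thm:main}
There are constants $c_0,\eps_0,C>0$, depending only on the data, such that for every $\eps\le\eps_0$ the solution of \eqref{eq:flow} exists on $[0,c_0\eps^{1/4}]$ and satisfies there
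\begin{gather}
|\ol a-\ol b|(t)\le Ct+C\eps\beta^2(t),\qquad |\ol s(t)|\le Ct,\label{eq:mean}\\
Z(t)\le CB(t)\beta(t).\label{eq:perp}
\end{gather}
\end{thm}

The relative error $B(t)$ is at most $C\eps^{1/4}+C\eps^{-1/4}(t-\tc)_+$, and this gives the theorem of Gerbelot and Mourrat.

\begin{cor}[{\cite[Theorem 3.3]{GM}}]\label{cor:GM}
Fix $c\ge0$, $K>0$ and $\delta\in(0,\frac14)$. The following holds for all small $\eps$.
\begin{enumerate}[label={\textup{(\alph*)}}]
\item For $0\le t\le\big(\frac{1}{4\sigma_1\varphi_1}+c\big)\sqrt\eps\Log$, we have \eqref{eq:mean} and $Z(t)\le C\eps^{\frac14-c}\beta(t)$.
\item For $0\le t\le K\sqrt\eps\Log$, we have \eqref{eq:mean} and $Z(t)\le C\eps^{\delta}\beta(t)$.
\end{enumerate}
\end{cor}

\begin{rmk}
In \cite{GM}, part (a) is stated with the exponent $\frac14-cD$, for some constant $D$ and all $c\in[0,\frac1{8D}]$, and part (b) is stated for some $\delta\in(0,\frac18)$. The corollary contains both statements, with $D=1$, including the endpoint $c=0$.
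\end{rmk}

\begin{rmk}\label{rmk:constant}
The constant in \eqref{eq:plateau} also appears in \cite[Corollary 7.3]{GM}. The second display of \cite[Proposition 3.2]{GM}, which is deduced from that corollary, is written with the level $(1-\eps^{1/4})\varphi_1/\sigma_1$. What \eqref{eq:plateau} gives is the level $(1-C\eps^{1/4})\varphi_1/\sigma_1$, and we show in Appendix \ref{app:B} that $C$ cannot be omitted in general. This point has no bearing on \cite[Theorem 3.3]{GM}.
\end{rmk}

\section{Further related works}
\paragraph{\textbf{Hierarchical learning and two timescales}}
The separation of the weights into means and centered parts, and the prediction of a transition window of width $\sqrt\eps$ around $\tc$, are due to \cite{BMZ}. From \cite{GM} we take the idealized system with its hyperbolic parametrization, the distance $Z$, and the use of a stopping time. Our treatment of the means is a condensed version of theirs, and the new part of the proof is the treatment of $a_\perp,s_\perp$. No result of these papers is used without proof. For other models, convergence with a fast outer layer is proved in \cite{MB}, and learning in the order of the Hermite expansion is proved in \cite{ZXDF}.

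\medskip
\paragraph{\textbf{Linear networks}}
The system \eqref{eq:bg} is the gradient flow of a two-layer linear network, and the algebra we use is well known in that context. Hyperbolic coordinates appear in \cite[Appendix A]{SMG}. Sums and differences of the two layers, weighted by the learning rates, give the exact solution in \cite{XZ}. Writing the weights as exponentials of a time-integrated residual is a standard step in the study of implicit bias \cite{GWBNS,WGL}. We apply this representation to a perturbed flow, and let the angle absorb the feedback of the error on the residual.

\medskip
\paragraph{\textbf{Mean-field theory of neural networks}}
Our scalar equation is contracting because, for a square loss, the feedback through the residual is dissipative. The same sign is exploited in long-time comparisons between finite and infinite networks, see for instance \cite{GWB}. We do not address finite width or finite dimension here.

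\section{Outline of the proof}
The solution of \eqref{eq:bg} is $\beta=\cosh\theta$, $\gamma=\sqrt\eps\sinh\theta$, where
\begin{equation}\label{eq:theta}
\partial_t\theta=F(\theta),\qquad\theta(0)=0,\qquad F(y)=\frac{\lambda}{\sqrt\eps}-\kappa\cosh y\sinh y .
\end{equation}
Thus $\theta$ is $\sigma_1/\sqrt\eps$ times the integral of the idealized residual $\varphi_1-\sigma_1'\beta\gamma$. Its counterpart for the true flow is
\begin{equation}\label{eq:Theta}
\Theta(t)=\frac{\sigma_1}{\sqrt\eps}\int_0^t r_1(u)\,du .
\end{equation}
If $\Theta$ is regarded as given, the equations for $a_\perp\pm\eps^{-1/2}s_\perp$ are linear and decoupled, up to an error $O(\beta^2)$. Solving them shows that $(a_\perp,\eps^{-1/2}s_\perp)$ is within $O(B\beta)$ of $(w\cosh\Theta,w\sinh\Theta)$. Substituting this in $r_1$, we find that $\Theta$ solves \eqref{eq:theta} up to an error $O(\beta+\beta^2B)$. Since $F'$ is of order $-\beta^2$ near $\theta$, it follows that $\Theta-\theta=O(B)$.

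The same coefficient of order $\beta^2$ is bounded in absolute value in \cite{GM}, where it acts as a growth rate for $Z$. Here it keeps its sign and acts as a damping, which is why nothing special has to be done at or after time $\tc$.

\section{Proofs}
\subsection{The approximation theorem}
Besides \eqref{eq:theta}, all we need about the idealized system is Lemma \ref{lem:ideal}: the angle $\theta$ is increasing, and
\begin{equation}\label{eq:ideal}
0\le\theta\le\frac{\lambda t}{\sqrt\eps},\qquad 1\le\beta\le C\eps^{-1/4},\qquad t\le C\sqrt\eps\,\beta\qquad\text{for }0\le t\le\eps^{1/4}.
\end{equation}
In particular $B\le C\eps^{-1/4}t\le C$ on this interval.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Delta=\Theta-\theta$, with $\Theta$ as in \eqref{eq:Theta}, and let
\begin{equation}
E=|\ol a-\ol b|+\eps^{-1/4}|\ol s|+Z/\beta+|\Delta| .
\end{equation}
This function is continuous and $E(0)=0$. Let $T>0$ be the supremum of the times $t\le\eps^{1/4}$ such that the solution exists on $[0,t]$ with $E\le1$. We work on $[0,T)$, where \eqref{eq:ideal} and $0\le\gamma\le\sqrt\eps\beta$ give
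\begin{equation}\label{eq:apriori}
|\ol a|\le C,\qquad\norm a\le C\beta,\qquad\norm{s_\perp}\le C\sqrt\eps\beta,\qquad\norm s\le C\eps^{1/4},\qquad \norm a\norm s\le C .
\end{equation}
Hence $\sup_k|r_k|\le C$, and $\norm s\le\frac12$ for small $\eps$. Summing the tails of the series in \eqref{eq:flow}, we get
\begin{equation}\label{eq:expand}
\eps\,\partial_ta=\sigma_0r_0+\sigma_1r_1s+O(\norm s^2),\qquad\partial_ts=\sigma_1r_1a+O(\norm a\norm s).
\end{equation}

\smallskip
\paragraph{\textbf{Controlling the means}}
The average of the second equation is $\partial_t\ol s=O(1)$. Therefore $|\ol s|\le Ct\le C\sqrt\eps\beta$, and so $\norm s\le C\sqrt\eps\beta$. Since $\eps\partial_t\ol b=\sigma_0(\varphi_0-\sigma_0\ol b)$, the average of the first equation then reads
\begin{equation}
\eps\,\partial_t(\ol a-\ol b)=-\sigma_0^2(\ol a-\ol b)+O(t+\eps\beta^2).
\end{equation}
The function $t+\eps\beta^2$ is increasing, so integrating gives $|\ol a-\ol b|\le C(t+\eps\beta^2)$. This is \eqref{eq:mean}.

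\smallskip
\paragraph{\textbf{Solving for $a_\perp,s_\perp$}}
As $\norm s\le C\sqrt\eps\beta$, the centered part of \eqref{eq:expand} is
\begin{equation}\label{eq:centered}
\partial_ta_\perp=(\partial_t\Theta)\,\eps^{-1/2}s_\perp+O(\beta^2),\qquad
\eps^{-1/2}\partial_ts_\perp=(\partial_t\Theta)\,a_\perp+O(\beta^2).
\end{equation}
So $p_\pm=a_\perp\pm\eps^{-1/2}s_\perp$ satisfy $\partial_tp_\pm=\pm(\partial_t\Theta)p_\pm+O(\beta^2)$, with $p_\pm(0)=w$. Since $\theta$ is increasing, $|\Delta|\le1$ and $\beta\le e^\theta\le2\beta$, we have $e^{|\Theta(t)-\Theta(u)|}\le 2e^2\beta(t)/\beta(u)$ for $u\le t$. By variation of constants,
\begin{equation}
\norm{p_\pm(t)-e^{\pm\Theta(t)}w}\le C\int_0^t\frac{\beta(t)}{\beta(u)}\,\beta^2(u)\,du=CB(t)\beta(t).
\end{equation}
Taking the sum and the difference,
\begin{equation}\label{eq:rep}
a_\perp=w\cosh\Theta+O(B\beta),\qquad\eps^{-1/2}s_\perp=w\sinh\Theta+O(B\beta).
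\end{equation}

\smallskip
\paragraph{\textbf{Comparing the angles}}
We insert \eqref{eq:rep} in $\ol{as}=\ol{a_\perp s_\perp}+\bar a\,\bar s$. Using $\cosh\Theta\le C\beta$, $B\le C$ and $|\bar a\,\bar s|\le C\sqrt\eps\beta$, we obtain
\begin{equation}
\partial_t\Theta=\frac{\lambda-\sigma_1^2\,\ol{as}}{\sqrt\eps}=F(\Theta)+O(\beta+\beta^2B).
\end{equation}
Now $F(\Theta)-F(\theta)=-\mu\Delta$, where
\begin{equation}
\mu=\kappa\int_0^1\cosh(2\theta+2y\Delta)\,dy\ge\kappa e^{-2}\cosh2\theta\ge\kappa e^{-2}\beta^2 .
\end{equation}
Subtracting \eqref{eq:theta} and recalling that $\beta=\partial_tB$, we arrive at
\begin{equation}\label{eq:key}
|\partial_t\Delta+\mu\Delta|\le C(\partial_tB+\mu B).
\end{equation}
We multiply by $\exp\int_0^t\mu$ and integrate. As $\Delta(0)=B(0)=0$, this gives $|\Delta|\le CB$. Replacing $\Theta$ by $\theta$ in \eqref{eq:rep} thus costs $O(\beta|\Delta|)=O(B\beta)$, which is \eqref{eq:perp}.

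\smallskip
\paragraph{\textbf{Concluding the proof}}
The bounds just obtained show that, on $[0,T)$,
\begin{equation}
E\le C(t+\eps\beta^2+\eps^{-1/4}t+B)\le C_*(\sqrt\eps+\eps^{-1/4}t),
\end{equation}
where $C_*\ge1$ depends only on the data. Take $c_0=1/(4C_*)$ and $\sqrt\eps\le c_0$, and suppose that $T\le c_0\eps^{1/4}$. By \eqref{eq:apriori} and Remark \ref{rmk:exist}, the solution continues past $T$, and $E(T)\le\frac12$ by continuity. This contradicts the definition of $T$. Hence $T>c_0\eps^{1/4}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:GM}]
For small $\eps$, both time intervals lie in $[0,c_0\eps^{1/4}]$. By \eqref{eq:ideal}, $\beta(u)$ is at most the minimum of $e^{\lambda u/\sqrt\eps}$ and $C\eps^{-1/4}$. Since $e^{\lambda\tc/\sqrt\eps}=\eps^{-1/4}$, we get, for $t\le\tc+c\sqrt\eps\Log$,
\begin{equation}
B(t)\le\frac{\eps^{1/4}}{\lambda}+C\eps^{-1/4}(t-\tc)_+\le C\eps^{1/4}\big(1+c\Log\big).
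\end{equation}
Part (a) follows from $1+c\Log\le\eps^{-c}$. For part (b), take $c=K$ and note that $\eps^{1/4}(1+K\Log)\le\eps^\delta$ for small $\eps$.
\end{proof}

\begin{rmk}\label{rmk:degenerate}
Theorem \ref{thm:main} and Corollary \ref{cor:GM} also hold when $w=0$. By uniqueness, $a$ and $s$ then do not depend on $\omega$, so $Z=0$. As long as $|\ol a-\ol b|+|\ol s|\le\frac12$, the residuals are bounded and \eqref{eq:expand} holds. It gives $|\ol s|\le Ct$ and then $|\ol a-\ol b|\le Ct$, as above. These bounds therefore persist on a time interval independent of $\eps$.
\end{rmk}

\subsection{Learning times}
\begin{proof}[Proof of Proposition \ref{prop:0}]
By the choice of $t_\eta$, we have $|\ol b(t_\eta)-\varphi_0/\sigma_0|\le\eps^\eta$. For small $\eps$ we also have $t_\eta\le C\eps\Log\le\sqrt\eps$, so $\beta(t_\eta)\le e^\lambda$. It remains to apply \eqref{eq:mean}.
\end{proof}

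\begin{proof}[Proof of Proposition \ref{prop:1}]
Let $x=\sigma_1'\beta\gamma/\varphi_1=\sigma_1\ol{bg}/\varphi_1$. By Theorem \ref{thm:main} and \eqref{eq:apriori},
\begin{equation}\label{eq:Xx}
\Big|\frac{\sigma_1}{\varphi_1}\ol{as}-x\Big|\le C\big(|\bar a\,\bar s|+\sqrt\eps\beta Z\big)\le C\eps^{-1/4}t ,
\end{equation}
which tends to $0$ uniformly on $[0,2\tc]$. The function $x$ is increasing, and Lemma \ref{lem:hit} gives the time $\tau(q)$ at which it equals $q$. For each small fixed $\eta>0$ and all small $\eps$, the hitting time in \eqref{eq:hit} thus lies between $\tau(1-\alpha-\eta)$ and $\tau(1-\alpha+\eta)$. Letting $\eps\to0$ and then $\eta\to0$ proves \eqref{eq:hit}.

For \eqref{eq:plateau}, let $\tilde r=\varphi_1-\sigma_1\ol{a_\perp s_\perp}=r_1+O(t)$. By \eqref{eq:apriori} and \eqref{eq:centered},
\begin{equation}
\partial_t\tilde r=-Nr_1+O(\sqrt\eps\beta^3),\qquad N=\sigma_1^2\big(\ol{a_\perp^2}+\eps^{-1}\ol{s_\perp^2}\big).
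\end{equation}
Choose $c_1\le c_0$ so small that $Z\le\frac12\beta\,(\ol{w^2})^{1/2}$ on $[0,c_1\eps^{1/4}]$, which ensures $N\ge\kappa\beta^2/4$ there. For $t\ge2\tc$ we have $x\ge\frac12$, hence $\sqrt\eps\beta^2\ge\beta\gamma\ge1/C$. On $[2\tc,c_1\eps^{1/4}]$ we therefore have $N\ge\eps^{-1/2}/C$ and $\partial_t\tilde r=-N\tilde r+O(\eps^{1/4}N)$. Integrating,
\begin{equation}
|\tilde r(t)|\le C\exp\Big(-\frac{t-2\tc}{C\sqrt\eps}\Big)+C\eps^{1/4},
\end{equation}
and \eqref{eq:plateau} follows for $C_1$ large enough.
\end{proof}

\appendix
\section{Auxiliary results on the idealized system}
The parametrization in the next lemma is that of \cite[Proposition A.1]{GM}. This lemma is the only part of the appendices that enters the proofs of Theorem \ref{thm:main} and Corollary \ref{cor:GM}.

\begin{lem}\label{lem:ideal}
The solution $\theta$ of \eqref{eq:theta} is global and increasing, $\beta=\cosh\theta$, $\gamma=\sqrt\eps\sinh\theta$, and \eqref{eq:ideal} holds.
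\end{lem}

\begin{proof}
The function $F$ is decreasing and has a positive zero, so $\theta$ increases to this zero without reaching it. Differentiating shows that $(\cosh\theta,\sqrt\eps\sinh\theta)$ solves \eqref{eq:bg}. From $0<F(\theta)\le\lambda/\sqrt\eps$ we get $\theta\le\lambda t/\sqrt\eps$ and $\beta^2-1\le\cosh\theta\sinh\theta\le\lambda/(\kappa\sqrt\eps)$. Finally, $\partial_t\theta$ is decreasing, so
\[
\beta\ge\theta\ge tF(\theta)\ge\frac{\lambda t}{\sqrt\eps}-\kappa t\beta^2 .
\]
For $t\le\eps^{1/4}$ we have $t\beta\le C$, and thus $\lambda t/\sqrt\eps\le C\beta$.
\end{proof}

\begin{lem}\label{lem:hit}
For fixed $q\in(0,1)$, the function $x=\sigma_1'\beta\gamma/\varphi_1$ takes the value $q$ at time
\[
\tau(q)=\tc+\frac{\sqrt\eps}{2\lambda}\Big(\log\frac{4\varphi_1q}{\sigma_1'(1-q)}+o(1)\Big).
\]
\end{lem}

\begin{proof}
We have $x=h\sinh2\theta$ with $h=\sigma_1'\sqrt\eps/(2\varphi_1)$, so $\partial_tx=\frac{2\lambda}{\sqrt\eps}(1-x)\sqrt{x^2+h^2}$. Separating variables,
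\[
\frac{2\lambda}{\sqrt\eps}\tau(q)=\int_0^q\frac{dy}{\sqrt{y^2+h^2}}+\int_0^q\frac{y\,dy}{(1-y)\sqrt{y^2+h^2}}=\log\frac{2q}{h}-\log(1-q)+o(1).\qedhere
\]
\end{proof}

\section{The height of the plateau}\label{app:B}
We justify Remark \ref{rmk:constant}. Let $\ell=(\varphi_1/\sigma_1')^{1/2}$ and
\[
A=4\sigma_1\varphi_1\ol{w^2}+3\sigma_2\varphi_2\,\ell\,\ol{w^3}.
\]
This number can be negative under the hypotheses of \cite{GM}: take $a_{init}(\omega)=\sqrt\omega$ on $[0,1]$, for which $\ol{w^3}=-1/135$, and take $\varphi_2$ large.

\begin{lem}
If $A<0$, then for every $K>0$ and all small $\eps$, we have $\ol{as}<(1-\eps^{1/4})\varphi_1/\sigma_1$ on $[0,K\sqrt\eps\Log]$.
\end{lem}

\begin{proof}
Recall that $\tilde r=\varphi_1-\sigma_1\ol{a_\perp s_\perp}=r_1+O(t)$ and $\tilde r(0)=\varphi_1$. It suffices to show that $\tilde r>2\varphi_1\eps^{1/4}$ on the interval. Suppose that this fails along a sequence $\eps\to0$, and consider the first time at which $\tilde r=2\varphi_1\eps^{1/4}$. At that time $\partial_t\tilde r\le0$ and $r_1=(2\varphi_1+o(1))\eps^{1/4}$. By \eqref{eq:Xx}, $\beta\gamma\to\ell^2$. Since $\beta^2-\gamma^2/\eps=1$, both $\eps^{1/4}\beta$ and $\eps^{-1/4}\gamma$ tend to $\ell$. By Theorem \ref{thm:main}, both $\eps^{1/4}a$ and $\eps^{-1/4}s$ tend to $\ell w$ in $L^\infty$, and so $r_2\to\varphi_2$. Keeping the terms with $k=2$ in \eqref{eq:flow}, we find
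\begin{align*}
-\sigma_1^{-1}\partial_t\tilde r
&=\sigma_1r_1\big(\eps^{-1}\ol{s_\perp^2}+\ol{a_\perp^2}\big)+\sigma_2r_2\big(\eps^{-1}\ol{s_\perp s^2}+2\,\ol{a_\perp as}\big)+O(1)\\
&=\eps^{-1/4}\ell^2\big(A+o(1)\big).
\end{align*}
The right-hand side is negative for small $\eps$, which contradicts $\partial_t\tilde r\le0$.
\end{proof}

\end{document}
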